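# The Exact MiniMax Guarantee of Factored Conjoint Policies, with a Matching Limit on All Efficient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjoint data can be used to choose a randomized candidate profile that holds up against a strategic opponent. Jerzak, Chandra and Hazra propose searching among *factored* policies, which randomize each attribute independently. An unrestricted policy can always secure half of the vote. We determine what a factored policy can secure from additive voters with arbitrary heterogeneity.

If each voter attends to at most $k$ attributes, some factored policy wins an expected share of at least $1/(k+1)$ against every opponent. This holds for any numbers of attributes and levels, and the constant is best possible. The same constant is the exact limit of efficient computation. An average of factored policies reaches $1/(k+1)-\varepsilon$ in polynomial time. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method with any policy class reaches $1/(k+1)+\varepsilon$, even when a single profile secures one half. For fixed $k$, the optimal guarantee can be learned from one forced choice per respondent, with a finite-sample confidence bound.

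## 1. Introduction

Conjoint experiments ask respondents to choose between profiles whose attributes have been randomized. Most analyses report the average effect of one attribute at a time (Hainmueller et al., 2014). Jerzak, Chandra and Hazra (2025), hereafter JCH, ask a strategic question: which distribution over profiles should a party use when its opponent is optimizing too? Because there are exponentially many profiles, they restrict both parties to factored policies.

The restriction raises three questions. How much of the vote can a factored policy secure? Can an algorithm deliver that share? Would a richer class, such as neural policies, let an algorithm do better?

JCH compute stationary points and bound the cost of factoring a KL-regularized best response. Their bound grows like $D^3/\lambda$ for $D$ attributes and penalty weight $\lambda$. It also requires a pairwise payoff, which, as they note, logistic choice need not give. We answer all three questions, in the worst case, for additive voters and the unregularized vote share.

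**The paper makes five contributions.**

(1) The worst-case minimax value of factored policies is exactly $1/(k+1)$ (Theorem 3.2).

(2) A polynomial-time algorithm attains this guarantee by averaging factored policies (Theorem 3.3).

(3) For fixed $k$, the guarantee can be learned and certified from a standard randomized conjoint, with no model for the distribution of preferences (Theorem 3.4).

(4) Exceeding it is NP-hard for every policy class (Theorem 4.1).

(5) Both limits persist for binary attributes up to logarithmic factors, the computational one under the Unique Games Conjecture. Both guarantees fail once voters have two-way interactions (§4.2).

## 2. Background: Conjoint as a Zero-Sum Game

**Maximal Lotteries.** Two parties competing for vote share play a symmetric constant-sum game. Its optimal strategies, the maximal lotteries, secure one half (Fishburn, 1984). Lotteries on $O(\varepsilon^{-2})$ alternatives secure $1/2-\varepsilon$ (Charikar et al., 2025). Computing these by linear programming requires a list of all alternatives, and a conjoint has exponentially many.

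**Additive Voters.** In the usual part-worth model, a voter adds up values for the levels of a profile. We let the values vary arbitrarily across voters, which covers mixed logit and latent-class models. Respondents often ignore some attributes (Hensher et al., 2005), so we track the number $k$ to which a voter attends. Taking $k=D$ imposes no restriction.

**From Stationarity to Guarantees.** Vote share is not additive even when every voter is. First-order conditions therefore give no protection against an opponent who changes several attributes at once.

> **Example 1.** Three binary attributes record whether three projects are built. Voter $i\in\{1,2,3\}$ gains 3 from project $i$ and loses 1 from each other project. Suppose both parties build nothing. Adding any one project loses two votes to one, so the first-order conditions of the factored game hold strictly. Yet building all three wins unanimously. This stationary point secures a share of zero.

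## 3. Methods: Securing a Vote Share with Factored Policies

We define the game and state the inequality behind the positive results. We then use it for existence, computation and learning.

**Setup.** Profiles are elements of $\mathcal T=[L]^D$, with $L\ge2$. Voter $i$ attends to a nonempty set $S_i$ of $k_i$ attributes. She chooses $t$ over $u$ with probability

$$Q_i(t,u)=G_i\big(m_i(t)-m_i(u)\big),\qquad m_i(t)=\sum_{d\in S_i}w_{id}(t_d).$$

The link $G_i:\mathbb R\to[0,1]$ is nondecreasing and satisfies $G_i(z)+G_i(-z)=1$. Examples are the logit link, the probit link, and the *noiseless* link, which picks the better profile and splits ties evenly.

An *electorate* is any distribution over voters. It has *attention $k$* if $k_i\le k$ for every voter. The vote share is $Q=\mathbb E_iQ_i$.

**Policies and Guarantees.** A policy $\sigma$ is a distribution on $\mathcal T$, with marginals $\sigma_d$. It is *factored* if it is the product of its marginals. We reserve $\pi$ for factored policies, and extend $Q$ to pairs of policies by independent draws. Define the guarantee of a policy and the factored minimax value by

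$$g(\sigma)=\min_{u\in\mathcal T}Q(\sigma,u),\qquad V^{\rm fact}=\max_\pi g(\pi)=\max_{\pi^A}\min_{\pi^B}Q(\pi^A,\pi^B).$$

The last equality holds because single profiles are factored. Thus $V^{\rm fact}$ is the value of JCH's restricted problem without primaries or regularization. The unrestricted value is $\max_\sigma g(\sigma)=1/2$.

### 3.1 The Factored Minimax Value

Put $\gamma_i=1/(k_i+1)$. For a logit voter whose utility has range $W_i$, use instead

$$\gamma_i=\max\Big\{\frac1{k_i+1},\ \frac12-\frac{W_i^3}{48}\Big\}.$$

Let $\bar\gamma=\mathbb E_i\gamma_i$. Under attention $k$, we have $\bar\gamma\ge1/(k+1)$.

The next lemma limits what an opponent can gain by correlating the attributes.

**Lemma 3.1 (Independent against correlated profiles).** *For every voter $i$, factored policy $\pi$ and distribution $\sigma$ on $[L]^{S_i}$,*

$$Q_i(\pi,\sigma)\ \ge\ \gamma_i-\sum_{d\in S_i}\mathrm{TV}(\pi_d,\sigma_d).$$

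**Theorem 3.2 (Exact worst-case value).**

*(a) Every electorate has $V^{\rm fact}\ge\bar\gamma$.*

*(b) For all $k$ and $L$, some noiseless electorate with $D=k$ has $V^{\rm fact}\le\frac1{k+1}+\frac1L$.*

*Hence the infimum of $V^{\rm fact}$ over electorates with attention $k$ is exactly $1/(k+1)$.*

The proofs are in §A.1 and §A.2. Part (a) also shows that factoring costs at most $\mathbb E_iW_i^3/48$ for logit voters, in any dimension.

### 3.2 A Polynomial-Time Algorithm

Theorem 3.2(a) comes from a fixed-point theorem, and best responses are NP-hard to compute. We avoid both obstacles by bounding the payoff from below with an additive function.

For $h\in[0,1]^{D\times L}$, write $h(u)=\sum_dh_d(u_d)$ and $h(\sigma)=\mathbb E_{u\sim\sigma}h(u)$. A *minorant* at $\pi$ is a pair $(a,h)$ such that

$$a+h(u)\le Q(\pi,u)\quad\text{for all }u\in\mathcal T.$$

Its *height* is $a+h(\pi)$. By duality, Lemma 3.1 says that every factored policy has a minorant of height at least $\bar\gamma$.

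> **Algorithm 1: Minorant Averaging**
>
> **Step 1.** Let $\pi^1$ be uniform and let $M=\lceil D^2\ln L/\varepsilon^2\rceil$.
>
> **Step 2.** For $s=1,\dots,M$, compute a minorant $(a^s,h^s)$ at $\pi^s$ as in §A.3, or its empirical version as in §A.4. Then set
> $$\pi_d^{s+1}(l)\ \propto\ \pi_d^s(l)\exp\big(-\sqrt{8\ln L/M}\;h_d^s(l)\big).$$
>
> **Return** the mixture $\hat\sigma=\frac1M\sum_s\pi^s$.

Each update moves the policy toward the levels with which an opponent could hurt it most.

**Theorem 3.3 (Computation).** *Let the electorate be a finite list of noiseless or logit voters with rational weights and part-worths. With probability at least $1-\delta$, Algorithm 1 returns a policy with $g(\hat\sigma)\ge\bar\gamma-5\varepsilon$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\ln(1/\delta)$, with no restriction on $k$.*

The proof is in §A.3.

### 3.3 Learning from Conjoint Data, with Uncertainty

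Now suppose the electorate is unknown. Each of $n$ independent respondents sees two independent uniform profiles and makes one forced choice. We observe neither part-worths nor attention sets. Let

$$P=\sum_{j=0}^k\binom Dj(L^2-1)^j\le(DL^2)^k,\qquad \varepsilon_n=\frac{P\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt n}.$$

**Theorem 3.4 (Learning and certification).** *Fix $k$, and suppose the electorate has attention $k$. In time polynomial in $n,D,L$ and $1/\varepsilon$, one can compute from the data a mixture $\hat\sigma$ of factored policies and a number $\underline g$ such that, with probability at least $1-\delta$,*

$$g(\hat\sigma)\ \ge\ \underline g\ \ge\ \bar\gamma-2\varepsilon_n-\varepsilon.$$

The proof is in §A.4. The number $\underline g$ is a finite-sample lower confidence bound against all $L^D$ opponents at once. It needs no uniqueness, interiority or differentiability of an optimizer.

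## 4. Optimality: Limits on Every Policy Class

### 4.1 The Computational Threshold

A *polynomial-time method* is a randomized polynomial-time algorithm that reads a listed electorate and outputs a policy, in any representation that can be sampled in polynomial time. It *secures* $c$ on a class of electorates if, on each of them, its output has guarantee at least $c$ with probability at least $1/2$. This covers efficient learners, since survey responses can be simulated from the list.

**Theorem 4.1 (Matching hardness).** *For every $k\ge2$ and $\varepsilon>0$ there is a constant $L$ with the following property. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method secures $\frac1{k+1}+\varepsilon$ on noiseless electorates with attention $k$ and $L$ levels. This holds even under the promise that some profile $u^*$ has $g(u^*)=1/2$.*

The proof is in §A.5. By Theorems 3.2, 3.3 and 4.1, the best guarantee available in polynomial time equals the worst-case value of the factored class. For example, it is one half when each voter attends to one attribute, and one third when each attends to two.

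### 4.2 Binary Attributes and Interactions

The constructions above use many levels. With two levels, the limits change only by logarithmic factors.

**Theorem 4.2 (Binary attributes).** *There is a constant $C$ such that the following hold for $L=2$ and all large $k$.*

*(a) Some noiseless electorate with attention $k$ has $V^{\rm fact}\le C(\ln k)/k$.*

*(b) If the Unique Games Conjecture holds and $\mathsf{NP}\ne\mathsf{RP}$, no polynomial-time method secures $C(\ln k)^3/k$ on noiseless electorates with attention $k$.*

A proof of the conjecture (Khot, 2002) has appeared as a preprint (OpenAI, 2026). Only part (b) depends on it.

Additivity, by contrast, cannot be dropped.

**Proposition 4.3 (Two-way interactions).** *Suppose each $m_i$ may contain two-way interactions within $S_i$.*

*(a) For $k\ge2$, some noiseless electorate with $D=k$ has $V^{\rm fact}\le2^{1-k}+1/L$.*

*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time method secures any positive constant, already for $k=2$.*

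The proofs are in §A.6 and §A.7.

**Remark.** All our constructions have integer utilities. Multiplying them by $\beta$ and using the logit link changes each vote share by at most $e^{-\beta}$. The negative results therefore hold for logit voters, up to an arbitrarily small error.

**Limitations.** These are worst-case results, and particular electorates may allow much more. Algorithm 1 returns a mixture; we do not settle whether a single factored policy with the same guarantee can be found efficiently. The sample size in Theorem 3.4 is polynomial for fixed $k$ but far exceeds that of current surveys. The positive results do not cover primaries. For binary attributes with unrestricted attention, our bounds place the worst-case value only between $1/(D+1)$ and $O(\sqrt{\ln D/D})$.

## Impact Statement

Methods for strategic positioning can be used to manipulate voters. The results here mainly set limits on such methods, and they give a way to audit claims that a learned strategy cannot be exploited.

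## A. Theoretical Analysis

### A.1 Independent against Correlated Profiles

*Proof of Lemma 3.1.* Write $\kappa=k_i$ and take $S_i=\{1,\dots,\kappa\}$. First suppose that $\sigma_d=\pi_d$ for all $d\in S_i$.

Draw $U^0,\dots,U^\kappa$ independently from $\sigma$. Recombine them along diagonals, with superscripts taken modulo $\kappa+1$:

$$T^j=\big(U_1^{j+1},U_2^{j+2},\dots,U_\kappa^{j+\kappa}\big).$$

The coordinates of $T^j$ come from different draws, none of which is $U^j$. So $T^j$ has the law of $\pi$ on $S_i$ and is independent of $U^j$. With $Z_j=m_i(T^j)-m_i(U^j)$, we get $\mathbb E\,G_i(Z_j)=Q_i(\pi,\sigma)$ for every $j$.

Each entry $U_d^j$ occurs in exactly one recombined profile. Additivity therefore gives $\sum_jZ_j=0$. The two largest values $z\ge z'$ among the $Z_j$ have mean at least zero, so $z'\ge-z$. Hence

$$\sum_{j=0}^\kappa G_i(Z_j)\ \ge\ G_i(z)+G_i(-z)=1.$$

Taking expectations gives $Q_i(\pi,\sigma)\ge1/(\kappa+1)$.

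The logit link satisfies $|G_i(z)-\frac12-\frac z4|\le|z|^3/48$. Since $\mathbb EZ_0=0$ and $|Z_0|\le W_i$, a logit voter also has $Q_i(\pi,\sigma)\ge\frac12-W_i^3/48$.

For general $\sigma$, draw $U\sim\sigma$ and apply a maximal coupling of $\sigma_d$ with $\pi_d$ to each coordinate. The resulting $U'$ has marginals $\pi_d$, and $\Pr(U'\ne U)\le\sum_{d\in S_i}\mathrm{TV}(\pi_d,\sigma_d)$. Apply the first case to the law of $U'$ and use $0\le Q_i\le1$. ∎

### A.2 The Worst-Case Value

*Proof of Theorem 3.2(a).* Let $\sigma^\otimes$ be the product of the marginals of $\sigma$. The correspondence

$$\sigma\mapsto\operatorname*{arg\,min}_{\sigma'}Q(\sigma^\otimes,\sigma')$$

on the simplex of policies has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\sigma$. Lemma 3.1 then gives $g(\sigma^\otimes)=Q(\sigma^\otimes,\sigma)\ge\bar\gamma$. ∎

*Proof of Theorem 3.2(b).* Identify the levels with $\mathbb Z_L$, and write $\langle x\rangle\in\{0,\dots,L-1\}$ for the residue of $x$. There is one voter for each $\theta\in\mathbb Z_L$, all of equal weight, with

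$$m_\theta(t)=-\sum_{d=1}^k(k+1)^{L-\langle t_d-\theta\rangle}.$$

Voter $\theta$ ranks the levels from worst to best as $\theta,\theta+1,\dots,\theta-1$. Let $u^j=(j,\dots,j)$. One level ranked below $j$ costs her more than $k$ copies of $j$. She therefore strictly prefers $u^j$ to any profile containing such a level.

Fix $\pi$ and let $\bar\pi=\frac1k\sum_d\pi_d$. Every voter $\theta\ne j+1$ ranks $j+1$ immediately above $j$. For these voters, the AM–GM inequality gives

$$Q_\theta(\pi,u^{j+1})\le\prod_{d}\pi_d\{l:l\succ_\theta j\}\le\bar\pi\{l:l\succ_\theta j\}^k.$$

The remaining voter has weight $1/L$, so

$$Q(\pi,u^{j+1})\le\frac1L+\mathbb E_\theta\,\bar\pi\{l:l\succ_\theta j\}^k.$$

Now average over $j\sim\bar\pi$. For each $\theta$, the last term becomes the probability that the first of $k+1$ independent draws from $\bar\pi$ is strictly the worst. This is at most $1/(k+1)$. ∎

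### A.3 Minorant Averaging

We will use the identity

$$\max_{h\in[0,1]^{D\times L}}\{h(\pi)-h(\sigma)\}=\sum_d\mathrm{TV}(\pi_d,\sigma_d).\tag{1}$$

**Lemma A.1 (Averaging).** *If the pairs used in Algorithm 1 satisfy $a^s+h^s(\pi^s)\ge\gamma$ for all $s$, then*

$$\frac1M\sum_s\big(a^s+h^s(u)\big)\ge\gamma-\varepsilon\quad\text{for all }u\in\mathcal T.$$

*Proof.* Each attribute runs exponential weights on losses in $[0,1]$. By Cesa-Bianchi and Lugosi (2006, Theorem 2.2),

$$\sum_s\sum_l\pi_d^s(l)h_d^s(l)\le\sum_sh_d^s(u_d)+\sqrt{(M/2)\ln L}.$$

Sum over $d$ and divide by $M$. The error is $D\sqrt{\ln L/(2M)}\le\varepsilon$. ∎

*Proof of Theorem 3.3.* Fix $\pi$ and a voter $i$. We compute a minorant of $Q_i(\pi,\cdot)$ with height at least $\gamma_i-4\varepsilon$.

*Step 1 (estimating the payoff).* Draw $T^1,\dots,T^J$ independently from $\pi$ and set

$$c(u)=\frac1J\sum_jG_i\big(m_i(T^j)-m_i(u)\big).$$

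The function $G_i=\int_0^1\mathbf 1\{G_i>x\}\,dx$ is an average of indicators of half-lines. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), with probability at least $1-2e^{-2J\varepsilon^2}$,

$$|c(u)-Q_i(\pi,u)|\le\varepsilon\quad\text{for all }u.$$

Assume this event. Let $\varphi(h)=h(\pi)+\min_u\{c(u)-h(u)\}$. The minimax theorem, (1) and Lemma 3.1 give

$$\max_h\varphi(h)=\min_\sigma\Big\{\mathbb E_\sigma c+\sum_d\mathrm{TV}(\pi_d,\sigma_d)\Big\}\ge\gamma_i-\varepsilon.$$

*Step 2 (the inner minimum).* Given $h$, round each entry down to a multiple of $\varepsilon/D$, obtaining $\tilde h$. Then $0\le h(u)-\tilde h(u)\le\varepsilon$, and $\tilde h(u)$ takes at most $1+D^2/\varepsilon$ values.

Process the attributes in order. For each attainable partial sum of $\tilde h$, keep a partial profile of largest utility. This finds, for each value of $\tilde h(u)$, a profile maximizing $m_i(u)$. Since $c(u)$ is a nonincreasing function of $m_i(u)$, one of these profiles minimizes $c-\tilde h$. Call it $u_h$. It minimizes $c-h$ to within $\varepsilon$.

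*Step 3 (the outer maximum).* Run projected online gradient ascent on $[0,1]^{D\times L}$. At iterate $h^r$, put $u^r=u_{h^r}$ and use the affine reward

$$f_r(h)=h(\pi)+c(u^r)-h(u^r)\ \ge\ \varphi(h).$$

The gradients have norm at most $\sqrt{2D}$, and the domain has diameter $\sqrt{DL}$. After $O(D^2L/\varepsilon^2)$ steps the average regret is at most $\varepsilon$ (Zinkevich, 2003). So the best iterate has

$$f_r(h^r)\ge\max_h\varphi(h)-\varepsilon\ge\gamma_i-2\varepsilon.$$

Set $a=c(u^r)-h^r(u^r)-2\varepsilon$. By Steps 1 and 2, every $u$ satisfies

$$a+h^r(u)\le c(u)-\varepsilon\le Q_i(\pi,u).$$

The height of $(a,h^r)$ is $f_r(h^r)-2\varepsilon\ge\gamma_i-4\varepsilon$.

*Step 4 (aggregation).* The weighted average of the voters' pairs is a minorant at $\pi$ of height at least $\bar\gamma-4\varepsilon$. Lemma A.1 now gives $g(\hat\sigma)\ge\bar\gamma-5\varepsilon$. With $N$ listed voters, $J=\lceil\ln(2NM/\delta)/(2\varepsilon^2)\rceil$ suffices for a union bound over voters and rounds. Every step takes polynomial time and needs only polynomially many bits of precision. ∎

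### A.4 Learning from One Choice per Respondent

*Proof of Theorem 3.4.*

*Step 1 (estimating $Q$).* View a pair of profiles as $z=(z_1,\dots,z_D)$, where $z_d=(t_d,u_d)\in[L]^2$. Choose an orthonormal basis of functions on $[L]^2$, under the uniform measure, that contains the constant 1. Let $\chi_\alpha(z)$ range over the products of basis functions with at most $k$ nonconstant factors. There are $P$ of them.

The squares of the nonconstant basis functions sum to $L^2-1$ at every point. Hence, for $|S|\le k$ and all $z$,

$$\sum_{\alpha:\ \operatorname{supp}\alpha=S}\chi_\alpha(z)^2=(L^2-1)^{|S|},\qquad\sum_\alpha\chi_\alpha(z)^2=P.\tag{2}$$

Each $Q_i$ depends on at most $k$ of the $z_d$, so $Q=\sum_\alpha q_\alpha\chi_\alpha$ exactly. Let $Z_j$ be the pair shown to respondent $j$, and let $C_j\in\{0,1\}$ indicate that she chose the first profile. Set

$$\hat q_\alpha=\frac1n\sum_jC_j\chi_\alpha(Z_j),\qquad\hat Q=\sum_\alpha\hat q_\alpha\chi_\alpha.$$

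The estimate $\hat q$ is unbiased, and (2) gives $\mathbb E\|\hat q-q\|_2^2\le P/n$. Changing one observation moves $\hat q$ by at most $2\sqrt P/n$. By McDiarmid's inequality, $\|\hat q-q\|_2\le\varepsilon_n/\sqrt P$ with probability at least $1-\delta$. Assume this event.

*Step 2 (relaxing the opponent).* Let $\mathcal M$ be the polytope of families $\tau=(\tau_S)_{|S|\le k}$ of distributions on $[L]^S$ that are consistent under marginalization (Sherali and Adams, 1990). It has polynomial size, and every profile defines a point of it.

For a function $f=\sum_{|S|\le k}f_S(u_S)$, put $f(\tau)=\sum_S\mathbb E_{\tau_S}f_S$. This does not depend on the decomposition, because consistency assigns a single value to each element of a product basis.

Cauchy–Schwarz, Jensen's inequality for each support $S$, and (2) give

$$|\hat Q(\sigma,\tau)-Q(\sigma,\tau)|\le\sqrt P\,\|\hat q-q\|_2\le\varepsilon_n\tag{3}$$

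simultaneously for all policies $\sigma$ and all $\tau\in\mathcal M$.

*Step 3 (empirical minorants).* At the current $\pi$, let

$$a(h)=\min_{\tau\in\mathcal M}\{\hat Q(\pi,\tau)-h(\tau)\},$$

and choose $h$ to maximize $a(h)+h(\pi)$. After dualizing the inner minimum, this is a linear program of polynomial size. By the minimax theorem and (1), its value is

$$\min_{\tau\in\mathcal M}\Big\{\hat Q(\pi,\tau)+\sum_d\mathrm{TV}(\pi_d,\tau_{\{d\}})\Big\}.$$

We have $Q(\pi,\tau)=\mathbb E_iQ_i(\pi,\tau_{S_i})$, and each $\tau_{S_i}$ is a true distribution. By Lemma 3.1 and (3), the value is at least $\bar\gamma-\varepsilon_n$.

*Step 4 (the certificate).* Run Algorithm 1 with these pairs. The value of an additive function at $\tau$ is at least its minimum over profiles. So Lemma A.1 gives, for all $\tau\in\mathcal M$,

$$\hat Q(\hat\sigma,\tau)\ge\frac1M\sum_s\big(a^s+h^s(\tau)\big)\ge\bar\gamma-\varepsilon_n-\varepsilon.$$

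Define $\underline g=\min_{\tau\in\mathcal M}\hat Q(\hat\sigma,\tau)-\varepsilon_n$, which is another linear program. Then $\underline g\ge\bar\gamma-2\varepsilon_n-\varepsilon$, and (3) gives $g(\hat\sigma)\ge\underline g$. ∎

### A.5 The Computational Threshold

**Label Cover.** An instance is a bipartite graph $(A,B,E)$ with a map $\phi_e:[L]\to[L]$ on each edge. A labeling of the vertices satisfies $e=(a,v)$ if $\phi_e$ sends the label of $a$ to the label of $v$.

We use the following theorem (Arora et al., 1998; Raz, 1998). For every $\eta>0$ there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges.

Below, a random $v\in B$ is always drawn in proportion to its degree.

*Proof of Theorem 4.1.* Take $\eta=\varepsilon/(k(k+1))$. The attributes are the vertices of $A$, so a profile $t$ is a labeling of $A$. Let $p_v^t$ be the law of $\phi_e(t_a)$ for a random edge $e=(a,v)$ at $v$. Put

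$$\operatorname{val}(t)=\mathbb E_v\max_bp_v^t(b).$$

This is the fraction of edges satisfied by the best extension of $t$ to $B$. It is computable in polynomial time.

*Step 1 (the electorate).* A voter consists of a random $v$, independent random edges $e_j=(a_j,v)$ at $v$ for $j=1,\dots,k$, and a uniform bijection $r:[L]\to[L]$. Her utility is

$$m(t)=-\sum_{j=1}^k(k+1)^{r(b_j)},\qquad b_j=\phi_{e_j}(t_{a_j}).$$

This is additive and involves at most $k$ attributes. There are at most $|B|\,|E|^kL!$ voters, so the electorate can be listed in polynomial time.

*Step 2 (the hidden opponent).* Suppose the instance is satisfied by labels $u^*$ on $A$ and $(b_v^*)$ on $B$. Then $m(u^*)=-k(k+1)^{r(b_v^*)}$. The voter strictly prefers $u^*$ to $t$ whenever some $r(b_j)$ exceeds $r(b_v^*)$.

Condition on $v$ and the edges, and let $s$ be the size of the set $\{b_v^*,b_1,\dots,b_k\}$. The label $b_v^*$ has the largest $r$-value in this set with probability $1/s$. So $t$ receives a share of at most $1/s$. If $s=1$, the voter is indifferent and the share is $1/2$. Hence $Q(t,u^*)\le1/2$ for all $t$, which gives the promise $g(u^*)=1/2$.

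Moreover, $s=k+1$ unless two of the $k+1$ labels coincide. Given $v$, each pair coincides with probability at most $\max_bp_v^t(b)$. Therefore

$$Q(t,u^*)\le\frac1{k+1}+\binom{k+1}2\operatorname{val}(t).\tag{4}$$

*Step 3 (decoding).* If $g(\sigma)\ge\frac1{k+1}+\varepsilon$, then (4) gives $\mathbb E_{t\sim\sigma}\operatorname{val}(t)\ge2\eta$. A sample from $\sigma$ then has $\operatorname{val}(t)>\eta$ with probability at least $\eta$.

Run the method and its sampler for their allotted time, and accept if the sampled profile has $\operatorname{val}(t)>\eta$. Satisfiable instances are accepted with probability at least $\eta/2$. Instances of the other kind are never accepted. Repeating a constant number of times gives $\mathsf{NP}=\mathsf{RP}$. ∎

### A.6 Binary Attributes

Levels are now $0$ and $1$, and an attribute at level 1 is called *active*. We use two Chernoff bounds for a sum $N$ of independent indicators:

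$$\Pr(N\ge x)\le2^{-x}\ \text{ for }x\ge6\,\mathbb EN,\qquad\Pr(N\le\mathbb EN/2)\le e^{-\mathbb EN/8}.$$

*Proof of Theorem 4.2(a).* Let $r=\lfloor k/2\rfloor$, $\Lambda=\ln k$ and $K=\lfloor r/(24(\Lambda+1))\rfloor$. The attributes are the pairs $(j,l)\in[K]\times[r]$, forming $K$ blocks.

A voter consists of a uniform block $j$ and independent uniform attributes $e_1,\dots,e_r$. Her utility is

$$m(t)=\sum_{s=1}^rt_{e_s}-(r+1)\sum_{l=1}^r2^lt_{j,l}.$$

She attends to at most $2r\le k$ attributes.

Fix $\pi$, draw $T\sim\pi$, and let $x_{j,l}=\mathbb ET_{j,l}$. Call block $j$ *heavy* if $\sum_lx_{j,l}\ge\Lambda$, and *light* otherwise. For a heavy block, let $c_j$ be the largest integer $c$ with $\sum_{l>c}x_{j,l}\ge\Lambda$. For a light block, let $c_j=0$. In both cases $\sum_{l>c_j}x_{j,l}\le\Lambda+1$.

The opponent plays $u_{j,l}=\mathbf 1\{l\le c_j\}$, with one change. If there is a light block, she picks one, $j_0$, and activates all of it. The voters of $j_0$ have weight $1/K$. The other voters are of two kinds.

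*Voters of a heavy block $j$.* With probability at least $1-e^{-\Lambda}=1-1/k$, some $T_{j,l}$ with $l>c_j$ is active. The penalty under $T$ then exceeds the penalty under $u$ by more than $r$. So the voter strictly prefers $u$.

*Voters of a light block $j\ne j_0$.* They pay no penalty under $u$, so they strictly prefer $u$ whenever $\sum_s(T-u)_{e_s}<0$.

Let $N$ count the active attributes of $T$ above the cutoffs, over all blocks. Then $\mathbb EN\le r/24$, so $N<r/4$ except with probability $2^{-r/4}$. Condition on such a $T$. At most $r/4$ attributes have $T-u=1$, and at least $3r/4$ attributes of block $j_0$ have $T-u=-1$. For a uniform attribute $e$,

$$\mathbb E\,2^{(T-u)_e}\le1+\frac1{4K}-\frac3{8K}=1-\frac1{8K}.$$

By Markov's inequality, $\sum_s(T-u)_{e_s}\ge0$ has probability at most $e^{-r/(8K)}\le k^{-3}$.

Altogether, $Q(\pi,u)\le1/K+1/k+2^{-r/4}+k^{-3}=O((\ln k)/k)$. ∎

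**A Correlation Bound.** Part (b) uses the following result of Mossel (2010, Theorem 1.14 and Proposition 1.15). Let $(y_b,z_b)_{b\le R}$ be independent copies of a pair of bits with correlation $\rho\in(0,1)$. For every $\varepsilon_0>0$ there are $\kappa$ and $\xi>0$, independent of $R$, with this property. If $f,\psi:\{0,1\}^R\to[0,1]$ and every low-degree influence $\mathrm{Inf}_b^{\le\kappa}(f)$ is at most $\xi$, then

$$\mathbb Ef(y)\psi(z)\ \ge\ \Gamma_\rho(\mu,\nu)-\varepsilon_0,\qquad\mu=\mathbb Ef,\quad\nu=\mathbb E\psi.\tag{5}$$

Here $\mathrm{Inf}_b^{\le\kappa}(f)=\sum_{S\ni b,\,|S|\le\kappa}\hat f(S)^2$ in the Fourier basis for the law of $y$. Also $\Gamma_\rho(\mu,\nu)=\Pr\{X\le\Phi^{-1}(\mu),\,Y\ge\Phi^{-1}(1-\nu)\}$ for standard Gaussians $X,Y$ with correlation $\rho$. Reverse hypercontractivity (Borell, 1982) gives $\Gamma_\rho(\mu,\nu)\ge(\mu\nu)^{1/(1-\rho)}$.

*Proof of Theorem 4.2(b).* The conjecture concerns Label Cover instances in which every $\phi_e$ is a permutation of $[R]$. It says that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

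Set

$$s=\lfloor k/2\rfloor,\qquad\ell=\lceil\ln s\rceil,\qquad p=1320\,\ell/s,\qquad q=p\ell^2.$$

For large $k$ we have $q\le1/2$ and $\ell\ge2$. Let $z$ have independent Bernoulli($q$) bits. Obtain $y$ from $z$ by keeping each 1 independently with probability $p/q$. Then $y$ has Bernoulli($p$) bits, and $\rho\le\sqrt{p/q}=1/\ell$.

Take $\kappa$ and $\xi$ from (5) with $\varepsilon_0=1/(110s^2)$. If $\mu,\nu\ge1/s$, then $(\mu\nu)^{\rho/(1-\rho)}\ge s^{-4/\ell}\ge1/55$. In that case (5) gives

$$\mathbb Ef(y)\psi(z)\ge\mu\nu/110.\tag{6}$$

Choose $\eta$ so that $2s\eta\le1/s$ and $4\kappa\eta/\xi^2<1/s$.

*Step 1 (the electorate).* The attributes are the pairs in $A\times\{0,1\}^R$. Given $v\in B$, a *query at $y$* is the attribute $(a,y\circ\phi_e)$ for a fresh random edge $e=(a,v)$ at $v$.

A voter draws $v$ and then two lists of queries.

- She *likes* $s$ queries, made at independent Bernoulli($p$) strings.
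- She draws a single $z$ and *dislikes* $s$ queries, made at strings obtained independently from that $z$.

Her utility is the number of active liked queries minus $s+1$ times the number of active disliked queries. The electorate has attention $k$ and polynomial size.

*Step 2 (the hidden opponent).* Suppose a labeling $\lambda$ satisfies a $1-\eta$ fraction of the edges. Let $u^*_{(a,y)}=y_{\lambda(a)}$. Except with probability $2s\eta\le1/s$, all of the voter's edges are satisfied. Each query at $y$ then has level $y_{\lambda(v)}$ under $u^*$.

The bit $z_{\lambda(v)}$ is 0 with probability $1-q$. More than $sp/2$ liked strings have $y_{\lambda(v)}=1$, except with probability $e^{-sp/8}\le1/s$. Hence $m(u^*)>sp/2$ except with probability $q+2/s$.

*Step 3 (arbitrary profiles).* Fix $t$. Let $f_v(y)$ be the probability that a query at $y$ is active under $t$. Call $v$ *influential* if some $\mathrm{Inf}_b^{\le\kappa}(f_v)$ exceeds $\xi$. Let $\theta(t)$ be the probability that $v$ is influential; it is computable in polynomial time.

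Suppose $v$ is not influential, and let $\mu=\mathbb Ef_v$. If $\mu<p/12$, then $m(t)\ge sp/2$ has probability at most $2^{-sp/2}\le1/s$.

If $\mu\ge p/12$, let $F(z)=\mathbb E[f_v(y)\mid z]$ and $\psi=\mathbf 1\{F<\mu/110\}$. Then $\nu=\mathbb E\psi$ is less than $1/s$, since otherwise $\mathbb Ef_v\psi=\mathbb EF\psi<\mu\nu/110$ would contradict (6). So the probability that no disliked query is active is

$$\mathbb E(1-F(z))^s\le1/s+e^{-s\mu/110}\le2/s.$$

If a disliked query is active, then $m(t)<0$. Combining both cases with Step 2,

$$Q(t,u^*)\le q+4/s+\theta(t).$$

Thus a policy with guarantee at least $q+6/s$ yields $\theta(t)\ge1/s$ with probability at least $1/s$.

*Step 4 (decoding).* We follow Khot et al. (2007). In any instance, label each influential $v$ by a coordinate $b$ with $\mathrm{Inf}_b^{\le\kappa}(f_v)>\xi$. Influences are convex and at most 1. So at least a $\xi/2$ fraction of the edges $e=(a,v)$ at $v$ satisfy

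$$\mathrm{Inf}^{\le\kappa}_{\phi_e^{-1}(b)}\big(t_{(a,\cdot)}\big)\ge\xi/2.$$

The low-degree influences of $t_{(a,\cdot)}$ sum to at most $\kappa$, so at most $2\kappa/\xi$ of them reach $\xi/2$. Label $a$ by a random such coordinate, if there is one. This satisfies at least a $\theta(t)\xi^2/(4\kappa)$ fraction of the edges in expectation.

Hence, in an instance of value at most $\eta$, every $t$ has $\theta(t)<1/s$. As in §A.5, a method securing $q+6/s=O((\ln k)^3/k)$ would give $\mathsf{NP}=\mathsf{RP}$. ∎

### A.7 Two-Way Interactions

*Proof of Proposition 4.3.* (a) In the notation of §A.2, give voter $\theta\in\mathbb Z_L$ the utility

$$m_\theta(t)=\langle t_1-\theta\rangle-L\sum_{d<k}\mathbf 1\{t_d\ne t_{d+1}\}.$$

Every voter strictly prefers each constant profile to each nonconstant one. Given $\pi$, let $j$ maximize $\bar\pi(j)$, and let the opponent play $u^{j+1}$. The profile $u^j$ receives a share of $1/L$ against it.

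For $l\ne j$ we have $\bar\pi(l)\le1/2$. So $\pi$ gives the other constant profiles total probability at most $\sum_{l\ne j}\bar\pi(l)^k\le2^{1-k}$.

(b) Use the reduction of §A.5 with two edges and the utility $m(t)=\mathbf 1\{b_1=b_2\}$. In a satisfiable instance, $m(u^*)=1$ for every voter, so $Q(t,u^*)\le\operatorname{val}(t)/2$. A guarantee of $\varepsilon$ therefore gives $\mathbb E\operatorname{val}(t)\ge2\varepsilon$. Step 3 of §A.5 applies with $\eta=\varepsilon$. ∎

## B. Further Related Work

**Supermajority bounds.** Greenberg (1979) proved that, for continuous convex preferences on a compact convex subset of $\mathbb R^D$, some point is beaten by no majority larger than $D/(D+1)$. Theorem 3.2(a) is a counterpart for discrete profiles, and its fixed-point step is in the same tradition. Its bound depends on each voter's attention, whereas the space of marginals has dimension $D(L-1)$. The exchangeability calculation in our tight examples is familiar from stable lotteries (Cheng et al., 2020).

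**Computation in large elections.** Maximizing choice share from part-worths is NP-hard (Kohli and Krishnamurti, 1989). Deciding whether a Condorcet winner exists on binary issues is coNP-hard (Baharav et al., 2025). Neither result limits approximate lotteries. Immorlica et al. (2011) solve duels whose payoffs are bilinear in a compact representation. The algorithms of Song and Nguyen (2026) are polynomial in the number of comparison outcomes. Theorem 4.1 shows that the small lotteries of Charikar et al. (2025) cannot be found efficiently in a conjoint space unless $\mathsf{NP}=\mathsf{RP}$.

**The cost of independence.** Basilico et al. (2017) bound this cost for teams in general games. Correlation gaps (Agrawal et al., 2012) and decoupling inequalities (Makarychev and Sviridenko, 2014) compare expectations under a joint law and under its product version. Lemma 3.1 compares the two draws directly. We know of no earlier statement of it.

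**Learning from few comparisons.** Ge et al. (2026) show that one comparison per voter does not identify a distribution of linear utilities. Theorem 3.4 does not try to identify it, and works only with aggregate vote shares.

**Borrowed techniques.** Lemma A.1 is a standard no-regret argument, of the kind used for expected variational inequalities (Zhang et al., 2025). The dual problem in §A.3 is a multimarginal transport problem, which Altschuler and Boix-Adserà (2023) also solve through a minimization oracle. Testing several neighbors of one vertex, as in §A.5, follows Feige (1998). What is new is the constant $1/(k+1)$ for this game, and the proof that it is both the worst-case value of factored policies and the limit of every efficient method.
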